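\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tv}[1]{\left\lVert#1\right\rVert_{\mathrm{TV}}}

\begin{document}

\title{Sharp mixing of vertex-weighted exponential random graphs\\ with arbitrary weight distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vertex-weighted exponential random graphs describe networks whose members differ in their readiness to form ties. We determine the mixing time of the Glauber dynamics on $n$ vertices for every weight distribution on $[0,1]$, every finite family of subgraph counts, and all positive parameters. At high temperature there is cutoff with window $n$, and we find its profile outside one borderline case. When the weights take infinitely many values, this phase contains a further transition, from a Gumbel profile to a Gaussian one. At low temperature we find the exponential growth rate of the mixing time. At all remaining parameters the mixing time is asymptotic to a constant times $n^{2-2/k}$ for an integer $k\ge3$. There is then no cutoff, and the limit profile is given by a one-dimensional diffusion. Every $k\ge3$ occurs. For the binary edge-triangle model of DeMuse, Easlick and Yin, this gives $n^{3/2}$ on the critical curve and $n^{4/3}$ on the two surfaces that they left open.
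\end{abstract}

\maketitle

\section{Introduction}

Members of a social network are not equally keen to make connections. A vertex-weighted exponential random graph records this by a weight in $[0,1]$ at each vertex, gives each edge the product of the weights at its ends, and favors configurations with large weighted subgraph counts. Such a model is usually sampled by Glauber dynamics, and one needs to know how long the sampler should run.

DeMuse, Easlick and Yin \cite{DEY} studied weights in $\{0,1\}$ with edge and triangle counts. They obtained a mixing time $\Theta(n\log n)$ at high temperature and $e^{\Omega(n)}$ at low temperature. The two phases are separated by two surfaces that meet along a curve. On the curve they bounded the burn-in time by $O(n^{3/2})$. They left the surfaces untreated, and they proposed other subgraphs and graded weights as further problems. Here we treat all positive parameters, for arbitrary subgraphs and an arbitrary weight distribution.

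The closest earlier work concerns mean-field models with finitely many spin values. For the Curie--Weiss model, see Levin, Luczak and Peres \cite{LLP} and Ding, Lubetzky and Peres \cite{DLP} for cutoff and the critical order $n^{3/2}$, and Karageorgiou and Prodromidis \cite{KP} for the high temperature profile. For the Potts model, Cuff et al.\ \cite{Potts} found the order $n^{4/3}$ at the spinodal point, and Kim and Lee \cite{KL} found sharp low temperature asymptotics. Can, van der Hofstad and Kumagai \cite{CHK} and Jonasson \cite{Jon} proved cutoff and slow mixing for general classes of models with nondegenerate attractors. Samanta, Mukherjee and Zhang \cite{SMZ} obtained the orders $n\log n$, $n^{3/2}$ and $e^{\Omega(n)}$ for the $p$-spin model and asked for the order on the remaining boundary curve. We answer that question in Section \ref{general}. These works use a Markovian projection of fixed dimension. For general weights the magnetization is not a Markov chain, and we work with the full configuration instead.

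\subsection{The model}
Let $\nu$ be a probability measure on $[0,1]$ whose support $S$ has at least two points. Let $(G_j)$ be a finite nonempty family of finite simple graphs without isolated vertices, and let $\alpha_j>0$. A graph with parameter zero is simply omitted.

\begin{definition}
For a configuration $X\in S^n$, put
\[
H(X)=\sum_j\frac{\alpha_j}{n^{|V(G_j)|-1}}\sum_{G\subseteq K_n,\ G\cong G_j}\ \prod_{\{i,i'\}\in E(G)}X(i)X(i').
\]
The Gibbs measure $\pi$ is the probability measure proportional to $e^{H}\nu^{\otimes n}$.
\end{definition}

The model of \cite{DEY} has $\nu=\mathrm{Bernoulli}(p)$, $G_1=K_2$ and $G_2=K_3$. One step of the Glauber dynamics $(X_t)$ picks a uniform vertex and redraws its weight from $\pi$ conditioned on the other weights. We write $P$ for the transition kernel.

\subsection{Mixing time}
Set
\[
d(t)=\sup_{x\in S^n}\tv{P^t(x,\cdot)-\pi},\qquad \tmix(\varepsilon)=\min\{t:d(t)\le\varepsilon\}.
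\]
There is cutoff if $\tmix(\varepsilon)/\tmix(\varepsilon')\to1$ for all $\varepsilon,\varepsilon'\in(0,1)$. The model is fixed as $n\to\infty$. Numbers of steps are rounded down, $C$ and $\kappa$ are positive constants that may change, and ``w.h.p.'' means with probability tending to one. A limit proved for every sequence of starting states from given sets holds uniformly over those sets, so we may apply it at stopping times.

\subsection{Normalized magnetization}
Let $\mathcal D$ be the set of vertex degrees in the graphs $G_j$. Define
\[
\sigma(y)=(y^d)_{d\in\mathcal D},\qquad m(X)=\frac1n\sum_{i=1}^n\sigma(X(i)),\qquad
F(m)=\sum_j\frac{\alpha_j}{|\mathrm{Aut}\,G_j|}\prod_{i\in V(G_j)}m_{\deg i}.
\]
We call $m(X)$ the normalized magnetization and write $m_t=m(X_t)$. It lies in the convex hull $K$ of $\sigma(S)$. Let $K^\circ$ be the relative interior of $K$, and $V$ the linear space parallel to $K$. By Carath\'eodory's theorem, each point of $K$ is within $O(1/n)$ of some $m(X)$.

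A map from $V(G_j)$ to $\{1,\dots,n\}$ is injective except with probability $O(1/n)$, also when the image of one vertex is prescribed. Hence $H=nF(m)+O(1)$, and
\begin{equation}\label{field}
H(X)=h(X,i)\cdot\sigma(X(i))+\text{terms free of }X(i),\qquad h(X,i)=\nabla F(m(X))+O(1/n),
\end{equation}
where $h(X,i)$ does not depend on $X(i)$. For $m\in\R^{\mathcal D}$ let $\nu^m$ be the probability measure proportional to $e^{\nabla F(m)\cdot\sigma}\nu$, and put
\[
\lambda(m)=\int\sigma\,d\nu^m,\qquad b(m)=\lambda(m)-m .
\]
For bounded $m$, the density $d\nu^m/d\nu$ is bounded above and below, and $\nu^m$ is smooth in $m$ for the norm $\|\mu\|_*=\sup|d\mu/d\nu|$. By \eqref{field}, the new weight has law $\nu^{m_t}+O(1/n)$ in this norm. Let $\Phi_s$ be the flow of $\dot m=b(m)$ on $K$.

Let $\psi(h)=\log\int e^{h\cdot\sigma}d\nu$, let $I$ be its Legendre transform, and define the free energy $\varphi=F-I$. We recall some standard facts on exponential families. The function $I$ is convex and lower semicontinuous. On $K^\circ$ it is analytic and equals the least relative entropy $\KL(\mu\,|\,\nu)$ subject to $\int\sigma\,d\mu=m$, attained at an exponential tilt of $\nu$. The point $\lambda(m)\in K^\circ$ is the unique maximizer of $m'\mapsto\nabla F(m)\cdot m'-I(m')$. In particular, the fixed points of $\lambda$ are the critical points of $\varphi$ in $K^\circ$. Local maximizers of $\varphi$ are understood to have finite value.

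Write $m\le m'$ for the coordinatewise order, and $m\ll m'$ when every inequality is strict. We have $D\lambda(m)=\Sigma(m)\nabla^2F(m)$, where $\Sigma(m)$ is the covariance matrix of $\sigma$ under $\nu^m$. Its entries are positive because the coordinates of $\sigma$ are strictly increasing. For $m\gg0$, the matrix $\nabla^2F(m)$ has nonnegative entries and no zero column. Therefore
\begin{equation}\label{positive}
\text{all entries of $D\lambda(m)$ are positive when $m\gg0$.}
\end{equation}

\subsection{Phase classification}
Let $z$ be a fixed point and $J=D\lambda(z)$. When working near $z$, we give $V$ the inner product $\langle v,v'\rangle=v\cdot\Sigma(z)^{-1}v'$, with the inverse taken on $V$. Then $\langle Jv,v'\rangle=\nabla^2F(z)v\cdot v'$. So $J$ is self-adjoint on $V$, and $J-1$ is the Hessian of $\varphi$ at $z$. By the Perron--Frobenius theorem, the top eigenvalue $\rho=\rho(z)>0$ is simple and has a unit eigenvector $r\gg0$ in $V$. Put
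\begin{equation}\label{ell}
\ell(m)=\langle m-z,r\rangle=\rho^{-1}\nabla^2F(z)r\cdot(m-z),\qquad\text{noting that }\nabla^2F(z)r\gg0 .
\end{equation}

Suppose $\rho\le1$. The Hessian is then negative definite on $r^\perp$. For small $u$, the restriction of $\varphi$ to $z+ur+r^\perp$ has a unique critical point $\gamma(u)$ near $z$, which is a maximizer. The curve $\gamma$ is analytic and $\gamma'(0)=r$. We say that $z$ has \emph{order} $k$ and \emph{coefficient} $a\neq0$ if
\[
\varphi(\gamma(u))=\varphi(z)-\frac ak u^k+O(u^{k+1}).
\]
Order $2$ means $\rho<1$. The following is proved in Section \ref{burn}.

\begin{proposition}\label{structure}
Every local maximizer of $\varphi$ is a fixed point and is strict. If there is only one local maximizer $z_0$, then the fixed points form a finite chain
\[
z_{-l'}\ll\dots\ll z_0\ll\dots\ll z_l .
\]
Each $z_j$ then has $\rho(z_j)\le1$, a finite order $k_j$ and a coefficient $a_j$. The order $k_0$ is even and $a_0>0$. For $j\ne0$, the order $k_j$ is odd and $a_j$ has the sign of $j$.
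\end{proposition}

The \emph{high temperature phase} consists of the models with a single fixed point $z$ and $\rho<1$. There we put $\beta=1-\rho$ and
\[
A(m)=\lim_{s\to\infty}e^{\beta s}\ell(\Phi_s(m)),\qquad A_*=\max_K|A|,\qquad
\Psi(\vartheta,w)=\ER\bigl(1-we^{\vartheta\mathsf G-\vartheta^2/2}\bigr)_+,
\]
where $\mathsf G$ is standard normal. Lemma \ref{linear} shows that $0<A_*<\infty$. Note that $\Psi(0,w)=1-w$ and $\Psi(\vartheta,1)=\operatorname{erf}(\vartheta/\sqrt8)$. Let $\iota=0$ if $S$ is finite and $\iota=1$ otherwise.

The \emph{low temperature phase} consists of the models with at least two local maximizers. There we fix a global maximizer $z_*$ and put
\[
\Gamma=\sup_{m\in K^\circ}\ \inf_\omega\ \max_{0\le s\le1}\bigl(\varphi(m)-\varphi(\omega_s)\bigr),
\]
where $\omega$ runs over continuous paths in $K^\circ$ from $m$ to $z_*$.

All other models form the \emph{critical phase}. There $k=\max_jk_j\ge3$, and we consider the diffusion
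\begin{equation}\label{sde}
dY_s=-aY_s^{k-1}\,ds+\sqrt2\,dB_s .
\end{equation}
If $k$ is even, take $a=a_0$. Let $p_s$ be the transition kernel, let $\mu_\infty\propto e^{-ay^k/k}dy$ be the invariant law, and put
\[
D(s)=\sup_{y\in\R}\tv{p_s(y,\cdot)-\mu_\infty}.
\]
If $k$ is odd and $a>0$, the diffusion passes from $+\infty$ to $-\infty$ in finite time. For the indices $j$ with $k_j=k$, let $\mathcal T_j$ be independent passage times with $a=|a_j|$, and put
\[
D(s)=\max\Bigl\{\PR\Bigl(\sum_{j>0,\ k_j=k}\mathcal T_j>s\Bigr),\ \PR\Bigl(\sum_{j<0,\ k_j=k}\mathcal T_j>s\Bigr)\Bigr\}.
\]

\begin{theorem}\label{main}
Fix $\varepsilon\in(0,1)$.

\noindent (1) In the high temperature phase,
\[
\tmix(\varepsilon)=\max\Bigl\{\iota,\frac1{2\beta}\Bigr\}\,n\log n+O(n).
\]
Moreover, uniformly in $t$,
\begin{equation}\label{profile}
d(t)=\Psi\Bigl(A_*\sqrt{\beta n}\,e^{-\beta t/n},\ \exp\bigl(-\iota ne^{-t/n}\bigr)\Bigr)+o(1),
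\end{equation}
except possibly when $\rho=1/2$, $S$ is infinite and $\nu$ has an atom.

\noindent (2) In the low temperature phase, $0<\Gamma<\infty$ and $\tmix(\varepsilon)=e^{\Gamma n+o(n)}$ for $\varepsilon<1/2$.

\noindent (3) In the critical phase, $d(sn^{2-2/k})\to D(s)$ for every $s>0$. The function $D$ is continuous and decreases strictly from $1$ to $0$. Hence there is no cutoff, and
\[
\tmix(\varepsilon)=\bigl(D^{-1}(\varepsilon)+o(1)\bigr)\,n^{2-2/k}.
\]
Every integer $k\ge3$ occurs.
\end{theorem}

When $S$ is infinite, part (1) splits the high temperature phase in two. For $\rho<1/2$ the cutoff is at $n\log n$ with a Gumbel profile. For $\rho>1/2$ it is at $n\log n/(2\beta)$ with a Gaussian profile. This transition is absent for binary weights.

Section \ref{burn} describes the fixed points and the burn-in. Sections \ref{fast}, \ref{slow} and \ref{critical} prove the three parts of Theorem \ref{main}. Several ideas come from elsewhere. The order arguments belong to the theory of monotone dynamical systems \cite{Smith}. Forcing two processes together at a cost in relative entropy is coupling by change of measure \cite{ATW}. Section \ref{fast} views the chain as a sparse perturbation of equilibrium, in the spirit of \cite{MP,LS}. The constant $\Gamma$ is the critical depth of Holley and Stroock \cite{HS}. The diffusion \eqref{sde} appears for $k=4$ in Dawson \cite{Daw}, and the scaling for $k=3$ is known in the physics of spinodal points \cite{MMR}.

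\section{Burn-in period}\label{burn}

We first locate the points at which the magnetization can stall. On $K^\circ$ we have $b=\nabla\psi(\nabla F)-\nabla\psi(\nabla I)$. Near a fixed point $z$, therefore, $b$ is the gradient of $\varphi$ for $\langle\cdot,\cdot\rangle$ multiplied by a matrix $1+O(|m-z|)$. When $\rho\le1$, the gradient at $\gamma(u)$ is $(\varphi\circ\gamma)'(u)r$, so
\begin{equation}\label{bgamma}
b(\gamma(u))=(\varphi\circ\gamma)'(u)\,(r+O(u)).
\end{equation}

\begin{proof}[Proof of Proposition \ref{structure}]
Let $K'\subseteq K$ be convex with $\lambda(K')\subseteq K'$, and let $z$ be a local maximizer of $\varphi$ on $K'$. By convexity of $I$, as $s\downarrow0$,
\[
0\ge\frac{\varphi(z+sb(z))-\varphi(z)}s\ge\nabla F(z)\cdot b(z)-I(\lambda(z))+I(z)+o(1).
\]
The variational description of $\lambda(z)$ gives $z=\lambda(z)$. Taking $K'=K$, every local maximizer is a fixed point. Its Hessian is nonpositive, so it has $\rho\le1$.

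Let $E$ be the compact set of non-isolated fixed points with $\rho\le1$, and suppose $z\in E$. Fixed points near $z$ lie on $\gamma$, so the analytic function $(\varphi\circ\gamma)'$ vanishes identically. By \eqref{bgamma}, every $\gamma(u)$ is fixed. Differentiating gives $D\lambda(\gamma(u))\gamma'(u)=\gamma'(u)\gg0$, so $\rho(\gamma(u))=1$. Thus $E$ contains points $\gamma(u)\gg z$. A nonempty compact set has a maximal element, so $E$ is empty. It follows that the fixed points with $\rho\le1$ are finitely many and have finite order, and that local maximizers are strict.

Now assume that $z_0$ is the only local maximizer. We claim that, for $m\in K$,
\begin{equation}\label{side}
b(m)\gg0\ \Longrightarrow\ m\ll z_0,\qquad\qquad b(m)\ll0\ \Longrightarrow\ m\gg z_0 .
\end{equation}
If $b(m)\gg0$, then by \eqref{positive} the set $K'=\{m'\in K:m'\ge m\}$ is mapped into itself. A maximizer $z$ of $\varphi$ on $K'$ satisfies $z=\lambda(z)\ge\lambda(m)\gg m$. It is therefore a local maximizer on $K$, and equals $z_0$. The second implication is symmetric.

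If a fixed point $z$ had $\rho>1$, then \eqref{side} would give $z+ur\ll z_0\ll z-ur$ for small $u>0$, which is impossible. Using $\gamma(\pm u)$ and \eqref{bgamma}, the same argument excludes even order with $a<0$. A fixed point with $\rho\le1$ is a local maximizer exactly when its order is even and $a>0$. So all fixed points other than $z_0$ have odd order. For these, \eqref{bgamma} and \eqref{side} give $z\gg\gamma(-u)\gg z_0$ if $a>0$, and likewise $z\ll z_0$ if $a<0$.

Finally, suppose that two fixed points $z,z'$ are incomparable. By \eqref{positive}, $m=\lambda(z\vee z')\gg z\vee z'$, and so $\lambda(m)\gg m$. Hence $z\ll z_0$. Using $z\wedge z'$ gives $z\gg z_0$, a contradiction. Distinct comparable fixed points are strictly ordered, again by \eqref{positive}.
\end{proof}

The flow preserves the order $\le$, by \eqref{positive} and Kamke's comparison theorem \cite[Chapter 3]{Smith}. The point $\Phi_s(m)$ is a convex combination of $m$, with weight $e^{-s}$, and of points of $\lambda(K)$. So for $s\ge1$ it lies in a fixed compact subset of $K^\circ$. Strict convexity of $\psi$ on $V$ shows that $\varphi$ increases strictly along nonconstant orbits. Outside the low temperature phase, every orbit therefore converges to one of the $z_j$. In that case $m(X)\to z_0$ in $\pi$-probability, by Cram\'er's theorem and Varadhan's lemma.

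By \eqref{field},
\begin{equation}\label{drift}
\ER(m_{t+1}-m_t\mid X_t)=b(m_t)/n+O(n^{-2}).
\end{equation}
At a fixed point $z$, the variable $\ell(\sigma)$ has mean $0$ and variance $1$ under $\nu^z$. Setting $M(X)=n^{-1}\sum_i\ell(\sigma(X(i)))^2$, we get
\begin{equation}\label{second}
\ER\bigl((\ell(m_{t+1})-\ell(m_t))^2\mid X_t\bigr)=n^{-2}\bigl(1+M(X_t)+O(|m_t-z|+1/n)\bigr).
\end{equation}
From now on, $\eta=n^{-1/2}\log n$.

\begin{lemma}\label{track}
From any starting state, with probability at least $1-e^{-\kappa\log^2n}$,
\[
|m_{t+j}-\Phi_{j/n}(m_t)|\le\eta\qquad\text{for all }t\le n^2\text{ and }j\le n .
\]
Suppose that $f$ is Lipschitz and satisfies $\dot f\le-\kappa' f$ along the flow on a neighborhood of a compact set, where $\kappa'>0$. Then on this event, for $t\le n^2$ and as long as the magnetization stays in that set,
\[
f(m_t)\le e^{-\kappa't/n}f(m_0)+C\eta .
\]
The same holds if new weights are drawn exactly from $\nu^{m_t}$.
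\end{lemma}

\begin{proof}
The increments of $m_t$ are $O(1/n)$. The first claim follows from \eqref{drift}, the inequalities of Azuma and Gronwall, and a union bound. For the second, choose $s_0\in(0,1]$ so that orbits from the compact set stay in the neighborhood for time $s_0$. Then $f(m_{t+j})\le e^{-\kappa'j/n}f(m_t)+C\eta$ for $j\le s_0n$, and we iterate.
\end{proof}

The next lemma bounds the cost of altering the updates.

\begin{lemma}\label{entropy}
Let $(X_t)$ start at $x$ and be adapted to a filtration $(\mathcal F_t)$. Suppose that step $t$ picks a uniform vertex independently of $\mathcal F_t$, and gives it a weight whose law is $\mu_t$ given $\mathcal F_t$ and the vertex. Then
\[
\tv{\PR(X_T\in\cdot)-P^T(x,\cdot)}^2\le C\sum_{t<T}\ER\|\mu_t-\nu^{m(X_t)}\|_*^2+\frac{CT}{n^2}.
\]
\end{lemma}

\begin{proof}
Compare the law of the sequence of vertices and new weights with its law under the Glauber dynamics. By the chain rule and convexity, the relative entropy is at most $\sum_t\ER\KL(\mu_t\,|\,\mu_t')$, where $\mu'_t=\nu^{m(X_t)}+O(1/n)$ is the Glauber update law. The density of $\mu_t'$ is bounded below, so $\KL(\mu_t\,|\,\mu'_t)\le C\|\mu_t-\mu_t'\|_*^2$. Apply Pinsker's inequality.
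\end{proof}

\section{Fast mixing at high temperature}\label{fast}

In this section $z$ is the only fixed point and $0<\beta<1$. We show that, near the mixing time, the chain looks like a sample from $\pi$ in which $O(\sqrt n)$ independently chosen weights have been overwritten. We then compute the likelihood ratio of such a sample.

\begin{lemma}\label{linear}
As $s\to\infty$, uniformly on $K$,
\begin{equation}\label{amplitude}
\Phi_s(m)-z=e^{-\beta s}(A(m)r+o(1)),
\end{equation}
and $A$ is continuous and not identically zero. For both chains of Lemma \ref{track} and $t\le n^2$, we have $\ER|m_t-\Phi_{t/n}(m_0)|^4\le C\eta^4$. Also $\ER_\pi|m-z|^4\le C\eta^4$.
\end{lemma}

\begin{proof}
Near $z$ we have $\frac d{ds}|m-z|\le-\beta|m-z|+C|m-z|^2$. By compactness, all orbits enter a small ball around $z$ by a fixed time, so $|\Phi_s(m)-z|\le Ce^{-\beta s}$. Thus $\dot m=(J-1)(m-z)+O(e^{-2\beta s})$. The eigenvalues of $J-1$ on $r^\perp$ are less than $-\beta$, so variation of constants gives \eqref{amplitude}. It also gives $A(m)=\ell(m)+O(|m-z|^2)$ near $z$.

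Since $Db(\Phi_s(m))=J-1+O(e^{-\beta s})$, the map $\Phi_s$ has Lipschitz constant at most $Ce^{-\beta s}$. The errors in Lemma \ref{track} over successive blocks of $n$ steps therefore add up to $O(\eta)$. This gives the first moment bound. For the second, start from $\pi$ and take $t=n^2$.
\end{proof}

Let $Q=(\nu^z)^{\otimes n}$, $f=d\pi/dQ$, $W=\sqrt n\,\ell(m)$ and $\Gc_R=\{|m-z|\le R/\sqrt n\}$. Apply \eqref{field} one vertex at a time. For $y,y'\in\Gc_R$ that differ at $j$ vertices, with magnetizations $m,m'$, this gives
\begin{equation}\label{density}
\log\frac{f(y)}{f(y')}=\frac n2\langle J(m-z),m-z\rangle-\frac n2\langle J(m'-z),m'-z\rangle+O\Bigl(\frac jn+\frac{R^3}{\sqrt n}\Bigr).
\end{equation}

\begin{lemma}\label{equilibrium}
We have $f\le C_R$ on $\Gc_R$ and $\pi(\Gc_R^c)\le C/R^2$. Under $\pi$, the variable $W$ converges in law to $N(0,1/\beta)$.
\end{lemma}

\begin{proof}
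For large $R$ we have $Q(\Gc_R)\ge1/2$, and by \eqref{density} the oscillation of $\log f$ on $\Gc_R$ is bounded. This proves the first claim. Stationarity of $\ER|m_t-z|^2$ and \eqref{drift} give
\[
\beta\,\ER_\pi|m-z|^2\le C\,\ER_\pi|m-z|^3+C/n\le C/n,
\]
which proves the second. Now $M\to1$ in $Q$-probability, hence in $\pi$-probability. Apply stationarity to $g(W)$, where $g'$ is smooth with compact support. By \eqref{drift} and \eqref{second}, $\ER_\pi(g''(W)-\beta Wg'(W))\to0$. Since $W$ is tight, Stein's characterization of the normal law finishes the proof.
\end{proof}

Fix a sequence of starting states $x$ and times $T$ with
\begin{equation}\label{range}
\frac{n\log n}{2\beta}-Cn\le T\le Cn\log n .
\end{equation}
Put $s=T/n$, $\bar m_t=\Phi_{t/n}(m(x))$, $\theta=A(m(x))\sqrt n\,e^{-\beta s}$ and $w=\exp(-\iota ne^{-s})$. Then $\theta$ is bounded and $e^{-s}\le n^{-1/2-\kappa}$. For a large constant $C_0$ let $\chi_t=\min\{1,C_0e^{-\beta t/n}\}$. By \eqref{amplitude} there are probability measures $\tilde\nu_t$ with
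\[
\nu^{\bar m_t}=(1-\chi_t)\nu^z+\chi_t\tilde\nu_t .
\]

Let $(Z_t)$ be the Glauber dynamics started from $\pi$. Define $(Z'_t)$ to start from $x$ and update the same vertices. At step $t$ it copies the new weight of $Z$ with probability $1-\chi_t$, and otherwise takes an independent weight from $\tilde\nu_t$. Then $Z'_T=\Theta(Z_T)$ for a random overwriting map $\Theta$, determined by the chosen vertices, the coin flips and the independent weights. Given the chosen vertices, each update of $Z$ preserves $\pi$. Hence $Z_T$ has law $\pi$ and is \emph{independent of} $\Theta$.

\begin{lemma}\label{overwrite}
$\tv{P^T(x,\cdot)-\PR(Z'_T\in\cdot)}\to0$.
\end{lemma}

\begin{proof}
Given the past and the vertex, the new weight of $Z'$ has law
\[
\mu_t=\nu^{\bar m_t}+(1-\chi_t)(\nu^{m(Z_t)}-\nu^z)+O(1/n).
\]
Take $0<\delta<\frac1{2\beta}-\frac12$ and $t_0=\delta n\log n$. We build a third process $X$ from $x$, using the same vertices. For $t<t_0$ its new weight has law $\nu^{m(X_t)}$ and is maximally coupled with that of $Z'$. For $t\ge t_0$ it copies the new weight of $Z'$. By Lemma \ref{linear}, each maximal coupling fails with probability $O(\eta)$. A failure matters at time $T$ only if its vertex is not chosen again, so
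\[
\PR(X_T\ne Z'_T)\le Cn\eta\,e^{-(T-t_0)/n}\to0 .
\]

Put $\Delta_t=(m(X_t)-\bar m_t)-(m(Z_t)-z)$. Smoothness of $m\mapsto\nu^m$ and the bound $|\bar m_t-z|\le C\chi_t$ give
\begin{equation}\label{cost}
\|\mu_t-\nu^{m(X_t)}\|_*\le C\bigl(|\Delta_t|+\chi_t|m(Z_t)-z|+1/n\bigr).
\end{equation}
For $t<t_0$, the conditional mean of $n(\Delta_{t+1}-\Delta_t)$ is
\[
b(m(X_t))-b(\bar m_t)-b(m(Z_t))+O(1/n)=(J-1)\Delta_t+R_t .
\]
For $t\ge t_0$ it is
\[
-\Delta_t-\chi_t\bigl(\lambda(m(Z_t))-z\bigr)+O(1/n)=-\Delta_t+R_t .
\]
In both cases Lemma \ref{linear} gives $\ER|R_t|^2\le C\eta^2(\chi_t+\eta)^2$.

The new weights of $X$ and $Z$ differ with probability at most $C(\chi_t+\eta)$. The expected fraction $q_t$ of vertices where $X_t$ and $Z_t$ differ thus satisfies $q_{t+1}\le(1-1/n)q_t+C(\chi_t+\eta)/n$. As $\beta<1$, this gives $q_t\le C(\chi_t+\eta)$. The difference $m(X_t)-m(Z_t)$ moves only when the old weights or the new weights differ. So the conditional variance of $\Delta_{t+1}$ has mean at most $Cn^{-2}(\chi_t+\eta)$. Altogether,
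\[
\ER|\Delta_{t+1}|^2\le\Bigl(1-\frac\beta n\Bigr)\ER|\Delta_t|^2+\frac{C\eta^2}n(\chi_t+\eta).
\]
Since $\ER|\Delta_0|^2\le C\eta^2$, we obtain $\ER|\Delta_t|^2\le C\eta^2(e^{-\beta t/(2n)}+\eta)$. By \eqref{cost} and Lemma \ref{entropy}, in which only the steps $t\ge t_0$ contribute to the sum,
\[
\tv{\PR(X_T\in\cdot)-P^T(x,\cdot)}^2\le C\log^2n\,\bigl(n^{-\beta\delta/2}+\eta\log n\bigr)\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{likelihood}
Let $\Lambda=\theta W-\theta^2/2$ and $L_R=e^{\beta\Lambda}\mathbf 1_{\Gc_R}$. For each $R$, uniformly over Borel sets $\mathcal A$,
\[
P^T(x,\mathcal A)\ge w\int_{\mathcal A}L_R\,d\pi-o(1).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ have law $Q$, independently of $\Theta$, and let $\zeta'=\Theta(\zeta)$. By Lemma \ref{overwrite},
\begin{equation}\label{rep}
P^T(x,\mathcal A)=\ER\bigl(f(\zeta);\,\zeta'\in\mathcal A\bigr)+o(1).
\end{equation}

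We first compare $f(\zeta)$ with $f(\zeta')$. The pair $(\zeta,\zeta')$ can be realized as $(Z_T,Z'_T)$, where now $Z$ starts from $Q$ and draws its new weights from $\nu^z$. The two configurations differ at $O(n\chi_t)$ vertices on average at time $t$, which is $O(\sqrt n)$ at time $T$. The process $\Delta_t=m(Z'_t)-m(Z_t)-(\bar m_t-z)$ has drift $-\Delta_t/n+O(n^{-2})$ and mean conditional variance $O(\chi_t/n^2)$, and $\ER|\Delta_0|^2=O(1/n)$. So $\ER|\Delta_T|^2=o(1/n)$. By \eqref{amplitude}, $\sqrt n\,(m(\zeta')-m(\zeta))-\theta r\to0$ in probability. Since $Jr=\rho r$, formula \eqref{density} gives, on $\{\zeta'\in\Gc_R\}$,
\begin{equation}\label{ratio}
f(\zeta)=f(\zeta')\exp\bigl(-\rho\Lambda(\zeta')+o_\PR(1)\bigr).
\end{equation}

Next we find the law of $\zeta'$. Let $U$ be the set of vertices never chosen. Given the chosen vertices, the coordinates of $\zeta'$ are independent. Coordinate $i$ equals $x(i)$ if $i\in U$, and has law $\nu^{\bar m_t}$ if $i$ was last chosen at step $t$.

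Extend the vertex sequence to negative steps. Attach to the steps $T-1,T-2,\dots$ the points $\mathsf t_1<\mathsf t_2<\cdots$ of an independent Poisson process of rate $n$. Let $\mathsf t(i)$ be the smallest point attached to vertex $i$. These ages are independent standard exponential variables. W.h.p.\ $|\mathsf t_j-j/n|\le\eta$ for all $j\le T+1$, by Kolmogorov's inequality. W.h.p.\ no age is within $2\eta$ of $s$, because $ne^{-s}\eta\to0$. On these events $U=\{i:\mathsf t(i)>s\}$, and replacing $\bar m_t$ by $\Phi_{s-\mathsf t(i)}(m(x))$ at each $i\notin U$ costs relative entropy at most
\[
C\eta^2\sum_{i:\,\mathsf t(i)\le s}e^{-\beta(s-\mathsf t(i))}.
\]
The mean of this bound is $O(\eta^2ne^{-\beta s})=o(1)$. So, up to $o(1)$ in total variation, the vertices behave independently: vertex $i$ lies in $U$ and keeps $x(i)$ with probability $e^{-s}$, and is otherwise distributed according to the subprobability measure
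\[
\hat\nu=\int_0^se^{-(s-s')}\,\nu^{\Phi_{s'}(m(x))}\,ds' .
\]
In particular $\PR(U=\emptyset)=\exp(-ne^{-s})+o(1)$.

We have $d\nu^m/d\nu^z=1+\langle J(m-z),\sigma-z\rangle+O(|m-z|^2)$ and $\int_0^se^{-(s-s')-\beta s'}ds'\sim e^{-\beta s}/\rho$. With \eqref{amplitude}, these give, uniformly on $S$,
\begin{equation}\label{local}
d\hat\nu/d\nu^z=1+n^{-1/2}\bigl(\theta\,\ell(\sigma)+o(1)\bigr).
\end{equation}
If $S$ is finite, let $Q'=\bigotimes_i(\hat\nu+e^{-s}\delta_{x(i)})$. If $S$ is infinite, let $Q'=(\hat\nu/(1-e^{-s}))^{\otimes n}$ and keep only the event $U=\emptyset$. In both cases $\PR(\zeta'\in\cdot)\ge wQ'-o(1)$, uniformly over sets. Every factor of $Q'$ is a probability measure satisfying \eqref{local}, since $e^{-s}=o(n^{-1/2})$. The error terms in these densities have mean zero under $\nu^z$, so their sum over the vertices tends to $0$ in $L^2(Q)$. Expanding the logarithm gives $\log(dQ'/dQ)-\Lambda\to0$ in $Q$-probability.

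Both $f$ and $|\Lambda|$ are bounded on $\Gc_R$. Thus \eqref{rep} and \eqref{ratio} yield
\[
P^T(x,\mathcal A)\ge w\int_{\mathcal A\cap\Gc_R}fe^{-\rho\Lambda}e^{\Lambda}\,dQ-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Lemma \ref{likelihood} bounds $\tv{P^T(x,\cdot)-\pi}$ by $\int(1-wL_R)_+d\pi+o(1)$. Using Lemma \ref{equilibrium} and letting $R\to\infty$,
\begin{equation}\label{upper}
\tv{P^T(x,\cdot)-\pi}\le\Psi(\sqrt\beta\,|\theta|,w)+o(1).
\end{equation}
Call $x$ \emph{rare} if $\nu(\{x(i)\})\le n^{-2}$ for all $i$. Rare configurations exist when $S$ is infinite. We claim that equality holds in \eqref{upper} if $w\to1$, and also if $\iota=1$ and $x$ is rare.

In the first case let $\mathcal N=\emptyset$. In the second let $\mathcal N=\{y:y(i)=x(i)\text{ for some }i\}$. In both cases $\pi(\mathcal N)\le C/n$ and $P^T(x,\mathcal N)\ge1-w-o(1)$. Testing on the set $\mathcal N\cup\{wL_R\ge1\}$, Lemma \ref{likelihood} gives the lower bound
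\[
1-w+\int(wL_R-1)_+\,d\pi-o(1).
\]
Let $n\to\infty$ and then $R\to\infty$. The claim follows from Lemma \ref{equilibrium} and the identity $1-w+\ER(we^{\vartheta\mathsf G-\vartheta^2/2}-1)_+=\Psi(\vartheta,w)$.

The function $\Psi$ is continuous, decreasing in $w$, and increasing in $\vartheta\ge0$ by Jensen's inequality. So \eqref{upper} gives the upper bound in \eqref{profile} for $T=\max\{\iota,1/(2\beta)\}n\log n+O(n)$. For the lower bound at these times there are three cases.
\begin{itemize}
\item If $\iota=0$ or $\rho>1/2$, then $w\to1$. Choose $x$ with $|A(m(x))|\to A_*$.
\item If $\iota=1$ and $\rho<1/2$, then $\sqrt n\,e^{-\beta s}\to0$. Choose any rare $x$.
\item If $\iota=1$ and $\rho=1/2$, a rare $x$ gives $d(T)\ge1-w-o(1)$. If $\nu$ has no atoms, every $x$ is rare, and we may also arrange $|A(m(x))|\to A_*$.
\end{itemize}
In every case the bounds tend to $1$ and to $0$ at the two ends of the window. This proves the estimate for $\tmix(\varepsilon)$. Monotonicity in $t$ extends \eqref{profile} to all times.
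\end{proof}

\section{Slow mixing at low temperature}\label{slow}

We reduce the problem to the spectral gap, and compute the gap by grouping the weights into finitely many cells. Write
\[
\Ec(g)=\frac1n\sum_i\ER_\pi\Var_\pi\bigl(g\mid X(j),\,j\ne i\bigr),\qquad \mathsf g=\inf_g\frac{\Ec(g)}{\Var_\pi(g)} .
\]

\begin{lemma}\label{gapmix}
For $\varepsilon<1/2$ and large $n$, $\ (\mathsf g^{-1}-1)\log\frac1{2\varepsilon}\le\tmix(\varepsilon)\le C\mathsf g^{-1}n\log n$.
\end{lemma}

\begin{proof}
The operator $P$ is an average of orthogonal projections, so $P^t-\pi$ has norm $(1-\mathsf g)^t$ on $L^2(\pi)$. Its norm on $L^\infty$, and by duality on $L^1$, is at most $2d(t)$. Interpolation gives $(1-\mathsf g)^t\le2d(t)$ and hence the lower bound.

After $T=2n\log n$ steps all vertices have been chosen w.h.p. Conditionally on this, $X_T$ has density at most $C^T$ with respect to $\nu^{\otimes n}$, and so at most $e^{Cn\log n}$ with respect to $\pi$. Contraction in $L^2$ gives the upper bound.
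\end{proof}

Partition $[0,1]$ into finitely many intervals $S_j$ of length at most $\delta$, discarding those of $\nu$-measure zero. For a probability vector $p$ on the cells, put
\[
\nu_p=\sum_jp_j\,\nu(\cdot\mid S_j),\qquad m_p=\int\sigma\,d\nu_p,\qquad \varphi_\delta(p)=F(m_p)-\KL(\nu_p\,|\,\nu).
\]
The function $\varphi_\delta$ is continuous on the simplex, and $\varphi_\delta(p)\le\varphi(m_p)$. For $m\in K^\circ$, let $p(m)$ list the cell masses of the exponential tilt with mean $m$. This is continuous in $m$. Since coarsening decreases relative entropy,
\begin{equation}\label{cells}
|m_{p(m)}-m|\le C\delta,\qquad \KL(\nu_{p(m)}\,|\,\nu)\le I(m),\qquad \varphi_\delta(p(m))\ge\varphi(m)-C\delta .
\end{equation}
Constants multiplying $\delta$ do not depend on $\delta$. Define $\Gamma_\delta$ like $\Gamma$, using $\varphi_\delta$ and paths in the simplex that end at $p_*=p(z_*)$.

\begin{lemma}\label{depth}
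$\Gamma_\delta\to\Gamma$ as $\delta\to0$, and $0<\Gamma<\infty$.
\end{lemma}

\begin{proof}
There is a strict local maximizer other than $z_*$, so $\Gamma>0$. On the segment from $m$ to $z_*$ we have $I\le I(m)+I(z_*)$, and $F$ is bounded, so $\Gamma<\infty$.

By continuity we may restrict to interior points and paths of the simplex. These have $m_p\in K^\circ$. Given $p$, put $m=m_p$. Then $\KL(\nu_{p(m)}\,|\,\nu)\le I(m)\le\KL(\nu_p\,|\,\nu)$. By convexity, $\varphi_\delta\ge\varphi_\delta(p)-C\delta$ on the segment from $p$ to $p(m)$. Continue along $p(\omega_s)$ for a nearly optimal path $\omega$ from $m$ to $z_*$. By \eqref{cells}, $\Gamma_\delta\le\Gamma+C\delta$.

Conversely, fix $m\in K^\circ$. The map $p\mapsto m_p$ sends a path from $p(m)$ to $p_*$ to a path in $K^\circ$ along which $\varphi\ge\varphi_\delta$. Its ends are within $C\delta$ of $m$ and $z_*$, where $\varphi$ is continuous. Join them to $m$ and $z_*$ by segments. By \eqref{cells}, the infimum in the definition of $\Gamma$ is at most $\liminf\Gamma_\delta$ for this $m$.
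\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Call the cell containing $X(i)$ the label of $i$, and call the vector $p$ of label frequencies the type of $X$. Replacing $H$ by $nF(m_p)$ changes it by at most $C\delta n$. Both $\Var_\pi(g)$ and each term of $\Ec(g)$ have the form $\inf_{g'}\int(g-g')^2d\pi$. So the replacement changes $\log\mathsf g$ by at most $C\delta n$. By Lemmas \ref{gapmix} and \ref{depth}, it suffices to show for the modified model that
\begin{equation}\label{gapdelta}
e^{-n\Gamma_\delta-o(n)}\le\mathsf g\le e^{-n(\Gamma_\delta-C\delta)+o(n)}.
\end{equation}
In that model there are $n^{O(1)}$ types, and type $p$ has probability $\pi(p)=n^{O(1)}e^{n(\varphi_\delta(p)-\max\varphi_\delta)}$ by Stirling's formula. The type is a Markov chain whose transition probabilities between neighboring types are at least $\kappa/n$. By uniform continuity, continuous paths and paths of neighboring types approximate each other with error $o(1)$ in $\varphi_\delta$. We round points of the simplex to types.

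For the upper bound, choose $p$ within $\delta$ of the supremum defining $\Gamma_\delta$. Let $g$ be the indicator of the component of $p$ among the types with $\varphi_\delta>\varphi_\delta(p)-\Gamma_\delta+2\delta$. For small $\delta$ this component contains $p$ and omits $p_*$. Hence $\Var_\pi(g)\ge\pi(p)\pi(p_*)\ge\pi(p)e^{-C\delta n}$, while $\Ec(g)\le\pi(p)e^{-n(\Gamma_\delta-2\delta)+o(n)}$.

For the lower bound, let $g_1$ and $g_2$ be the conditional expectations of an arbitrary $g$ given the labels and given the type. Functions of the labels, and functions of the type, form invariant subspaces of the self-adjoint operator $P$. So $\Ec(g_2)\le\Ec(g_1)\le\Ec(g)$. We have
\[
\Var_\pi(g)=\ER\Var(g\mid\text{labels})+\ER\Var(g_1\mid\text{type})+\Var_\pi(g_2).
\]
Given the labels, the weights are independent, so the first term is at most $n\Ec(g)$ by the Efron--Stein inequality. Given the type, the labels are uniformly arranged. The random transposition shuffle has gap $2/n$ \cite{DS}, and a transposition consists of two label changes, each altering the probability by a bounded factor. So the second term is at most $n^{O(1)}\Ec(g_1)$.

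The third term is at most $\sum_p\pi(p)(g_2(p)-g_2(p_*))^2$. Join each $p$ to $p_*$ by a self-avoiding path of types on which $\varphi_\delta\ge\varphi_\delta(p)-\Gamma_\delta-o(1)$. The Cauchy--Schwarz inequality along these paths bounds the sum by $e^{n\Gamma_\delta+o(n)}\Ec(g_2)$. This proves \eqref{gapdelta}.
\end{proof}

\section{Polynomial mixing in the critical phase}\label{critical}

We first reduce the motion near a degenerate fixed point to \eqref{sde}. We then upgrade convergence in law to convergence in total variation, and finally follow the chain along the ordered fixed points.

Let $z$ be one of the $z_j$, with order $k\ge3$ and coefficient $a$. Until the proof of Theorem \ref{main}(3), $k$ denotes this order and $N=n^{2-2/k}$. Replacing $r$ by $-r$ when $j<0$, we assume $a>0$.

For small $u$, the operator $Db(\gamma(u))$ on $V$ has a simple eigenvalue near $0$. Let $\Pi(u)$ be the spectral projection for the other eigenvalues. It is analytic in $u$, and $\Pi(0)$ is the orthogonal projection onto $r^\perp$. Thus
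\[
m=\gamma(u)+\Pi(u)v,\qquad u\in\R,\quad v\in r^\perp,
\]
defines analytic coordinates near $z$, with $u=\ell(m)+O(|m-z|^2)$.

\begin{lemma}\label{normal}
Along the flow,
\[
\dot u=-au^{k-1}+O(|u|^k+|v|^2),\qquad \dot v=(J-1)v+O(|u|^k+|u||v|+|v|^2).
\]
\end{lemma}

\begin{proof}
The range of $\Pi(u)$ is invariant under $Db(\gamma(u))$. So $Db(\gamma(u))\Pi(u)v=\Pi(u)v'$ with $v'\in r^\perp$ and $v'=(J-1)v+O(|u||v|)$. By \eqref{bgamma} and Taylor's formula,
\[
b(m)=-au^{k-1}\gamma'(u)+\Pi(u)v'+O(|u|^k+|v|^2).
\]
On the other hand, $\dot m=(\gamma'(u)+O(|v|))\dot u+\Pi(u)\dot v$. Solve for $(\dot u,\dot v)$ and use $|u|^{k-1}|v|\le|u|^k+|v|^2$.
\end{proof}

For a small fixed $\delta$ let
\[
\Bc=\{|u|\le\delta,\ |v|\le\delta^{k-1}\},\qquad \Bc'=\{|u|<\delta/2,\ |v|<\delta^{k-1}/2\}.
\]
Consider the functions
\[
f_1=|v|-\tfrac12\delta^{k-1},\qquad f_2=(u-\tfrac12\delta)_+,\qquad f_3=|v|-\tfrac12|u|^{k-1},\qquad f_4=|v|-\tfrac14|u|^{k-1},
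\]
with $|u|$ in place of $u$ in $f_2$ when $k$ is even. Near $\Bc$, Lemma \ref{normal} gives
\[
\tfrac d{ds}|v|\le-2\kappa|v|+C|u|^k,\qquad \bigl|\tfrac d{ds}|u|^{k-1}\bigr|\le C(|u|^k+|v|^2).
\]
It also shows that $f_2$ decreases at a rate bounded below wherever it is positive. Hence all four functions satisfy the hypothesis of Lemma \ref{track} on $\Bc$.

Call a sequence of configurations \emph{settled} if $m\in\Bc$ and $f_2,f_3\le O(\eta)$. This implies $f_1\le O(\eta)$. Lemma \ref{track} shows that the following hold w.h.p.\ up to time $n^2$.
\begin{itemize}
\item[(a)] From a settled start, the chain remains settled until it leaves $\Bc$.
\item[(b)] From $\Bc'$, after $n\log^2n=o(N)$ steps it is settled or has left $\Bc$.
\item[(c)] From either kind of start, it does not leave $\Bc$ if $k$ is even. If $k$ is odd, it can leave only through the face $u=-\delta$.
\end{itemize}
In martingale arguments we stop the chain when the bounds in (a) fail.

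\begin{lemma}\label{diffusion}
Start from a settled sequence, and let $Y^n_s=n^{1/k}u(m_{sN})$.

\noindent (1) If $Y^n_0\to y\in(-R,R)$, then $Y^n$ converges in law to the solution of \eqref{sde} from $y$, both being stopped on leaving $[-R,R]$.

\noindent (2) If $k$ is even and $s>0$, then $Y^n_s$ is tight. So is the family $(p_s(y,\cdot))_{y\in\R}$.

\noindent (3) If $k$ is odd and $Y_0^n\to y\in[-\infty,\infty]$, then the exit time from $\Bc$, divided by $N$, converges in law to the passage time of \eqref{sde} from $y$ to $-\infty$. This passage time is finite.
\end{lemma}

\begin{proof}
Write $u_t=u(m_t)$. By \eqref{drift}, Lemma \ref{normal} and (a),
\begin{equation}\label{udrift}
\ER(u_{t+1}-u_t\mid X_t)=\frac1n\bigl(-au_t^{k-1}+O(|u_t|^k+\eta^2)\bigr).
\end{equation}
While $|Y^n|\le R$, the drift of $Y^n$ per step is therefore $(-a(Y^n)^{k-1}+o(1))/N$. By \eqref{second}, its conditional variance is $(1+M(X_t)+o(1))/N$.

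The bounded process $M(X_t)$ has increments $O(1/n)$ and drift $(1-M(X_t)+o(1))/n$. Sum this drift and apply Doob's inequality. Uniformly over $T\le sN$ before stopping,
\[
\sum_{t<T}(1-M(X_t))=O(n)+O_\PR(\sqrt N)+o(N)=o_\PR(N).
\]
So the martingale part of $Y^n$ has vanishing jumps and bracket $2s+o_\PR(1)$. Continue it after stopping by an independent copy of $\sqrt2B$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, it converges to $\sqrt2B$. The drift is Lipschitz on $[-R,R]$, so Gronwall's inequality gives (1).

When $|Y^n|\ge R$, Taylor's formula and \eqref{udrift} show that $|u_t|^{2-k}$ has drift
\[
\frac1n\Bigl((k-2)a\,(\operatorname{sgn}u_t)^k+O(\delta+R^{-k})+o(1)\Bigr).
\]
In this region $|u_t|^{2-k}\le R^{2-k}N/n$. Take $R$ large. If $k$ is even or $Y^n\ge R$, the drift is at least $\kappa/n$. By optional stopping, the mean number of steps needed to reach $[-R,R]$ is at most $CR^{2-k}N$.

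If $k$ is odd and $Y^n\le-R$, the drift is at most $-\kappa/n$. From $Y^n\le-R^2$, the process thus returns to $-R$ before leaving $\Bc$ with probability at most $CR^{2-k}$. One of these two events happens within $CR^{2-k}N$ steps on average.

It\^o's formula gives the same estimates for \eqref{sde}, with explosion in place of exit from $\Bc$. The diffusion does not explode when $k$ is even, and does not explode to $+\infty$ when $k$ is odd. Combining the estimates with (1) and letting $R\to\infty$ proves (2) and (3).
\end{proof}

The next lemma replaces the exact matching of magnetizations that is possible for binary weights. It applies at any fixed point with $\rho\le1$.

\begin{lemma}\label{merge}
Suppose $|m(x)-z|\le n^{-\kappa}$ and $|m(x)-m(x')|=O(\eta)$. Then $\tv{P^T(x,\cdot)-P^T(x',\cdot)}\to0$ for $T\ge2n\log^5n$.
\end{lemma}

\begin{proof}
Put $\chi=\log^{-3}n$ and $T_1=n\log^5n$. We may assume $T=2T_1$. We run processes $X,X'$ from $x,x'$ with the same vertices, and write $\Delta_t=m'_t-m_t$. Let $\tau$ be the first time that $|m_t-z|$ or $|\Delta_t|$ exceeds $\chi^2$.

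The process $X$ always draws from $\nu^{m_t}$. For $t<T_1\wedge\tau$, the process $X'$ draws from $\nu^{m'_t-\chi\Delta_t}$, maximally coupled with $X$. If $\tau>T_1$, it copies the new weights of $X$ from step $T_1$ on. Otherwise it draws from $\nu^{m'_t}$ from step $\tau$ on.

Within $2\chi^2$ of $z$ we have $\langle v,D\lambda\,v\rangle\le(1+C\chi^2)|v|^2$ for $v\in V$. Let $\mathsf h_t$ be the fraction of vertices where the two configurations differ. For $t<T_1\wedge\tau$, the drift of $\Delta_t$ is $n^{-1}(\lambda(m_t+(1-\chi)\Delta_t)-\lambda(m_t)-\Delta_t)$, and so
\begin{align*}
\ER(|m_{t+1}-z|^2\mid\mathcal F_t)&\le(1+C\chi^2/n)|m_t-z|^2+Cn^{-2},\\
\ER(|\Delta_{t+1}|^2\mid\mathcal F_t)&\le(1-\chi/n)|\Delta_t|^2+Cn^{-2}(\mathsf h_t+|\Delta_t|),\\
\ER(\mathsf h_{t+1}\mid\mathcal F_t)&\le(1-1/n)\mathsf h_t+C|\Delta_t|/n .
\end{align*}
By the first two lines, both squared distances have polynomially small means at time $T_1\wedge\tau$. Hence $\tau>T_1$ w.h.p.

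For $t\le T_1$ let $e_t=\ER(|\Delta_t|^2;\tau>t)$ and $q_t=\ER(\mathsf h_t;\tau>t)$. The second line gives $e_t\le e_0+C/(n\chi)\le Cn^{-1}\log^3n$. The third then gives $q_t+\sqrt{e_t}\le e^{-t/n}+n^{-1/3}$. Returning to the second line,
\[
e_{t+1}\le(1-\chi/n)e_t+Cn^{-2}(e^{-t/n}+n^{-1/3}).
\]
Therefore $e_{T_1}=o(1/n)$, $q_{T_1}=o(1)$, and
\[
\chi^2\sum_{t<T_1}e_t\le C\chi(ne_0+1)=O(1/\log n).
\]
For $t\ge T_1$, define $e_t$ and $q_t$ using the event $\{\tau>T_1\}$. Copying gives $q_{t+1}=(1-1/n)q_t$ and $e_{t+1}\le(1-1/n)e_t+Cn^{-2}q_t$. So $\sum_{t\ge T_1}e_t\le ne_{T_1}+Cq_{T_1}=o(1)$.

By Lemma \ref{entropy}, the laws of $X_T$ and $X'_T$ are within $o(1)$ of $P^T(x,\cdot)$ and $P^T(x',\cdot)$. W.h.p.\ every vertex is chosen after step $T_1$, so $X_T=X'_T$ w.h.p.
\end{proof}

\begin{proposition}\label{even}
Suppose $z=z_0$ has order $k\ge4$, and let $D_0(s)=\sup_y\tv{p_s(y,\cdot)-\mu_\infty}$. Then $D_0$ is continuous and decreases strictly from $1$ to $0$. For every $s>0$,
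\[
\sup_{x:\,m(x)\in\Bc'}\tv{P^{sN}(x,\cdot)-\pi}\to D_0(s).
\]
\end{proposition}

\begin{proof}
The kernel $p_s$ has a positive, jointly continuous density \cite[Section 4.11]{IM}. By Scheff\'e's lemma and the tightness in Lemma \ref{diffusion}(2), $p_s(y,\cdot)$ is continuous in $s>0$ in total variation, uniformly in $y$. So $D_0$ is continuous. Tightness and positivity give a Doeblin minorization at every time $s'>0$, so $D_0(s+s')\le(1-\kappa_{s'})D_0(s)$. Also $D_0(s)>0$, because a self-adjoint strongly continuous semigroup is injective. Finally $D_0(0+)=1$, since $\mu_\infty$ has no atoms.

A sample from $\pi$ lies in $\Bc'$ w.h.p. By stationarity, (b), (c) and Lemma \ref{diffusion}(2), it is settled w.h.p.\ and its coordinate $Y^n$ is tight. By Lemma \ref{diffusion}(1), every limit law is invariant for \eqref{sde}, and so equals $\mu_\infty$. For each $y$ there are settled sequences with $Y^n_0\to y$. Total variation is lower semicontinuous under weak convergence, which gives the lower bound.

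For the upper bound, we first claim the following. If $x,x'$ are settled and their coordinates $Y^n_0$ have the same finite limit, then
\begin{equation}\label{samestart}
\tv{P^{s'N}(x,\cdot)-P^{s'N}(x',\cdot)}\to0\qquad\text{for every }s'>0 .
\end{equation}
Run the two chains independently. By Girsanov's theorem, the difference of two independent solutions of \eqref{sde} with the same start takes both signs immediately. So w.h.p.\ there is a stopping time before $s'N/2$ at which $|u-u'|=O(1/n)$ and $|u|=O(n^{-1/k})$. Both chains are then settled and $n^{-(k-1)/k}\le\eta$, so $|v|,|v'|=O(\eta)$. Lemma \ref{merge} now gives \eqref{samestart}.

Take any sequence of starts in $\Bc'$ and $0<s'<s/2$. After $s'N$ steps the chain is settled w.h.p.\ and its coordinate is tight. Along a subsequence, $Y^n_{s-s'}$ therefore converges to a law within $D_0(s-2s')$ of $\mu_\infty$. Use a maximal coupling of these two limit laws and Skorokhod's representation. This couples $X_{(s-s')N}$ with a sample from $\pi$ so that, with probability at least $1-D_0(s-2s')$, their coordinates have the same finite limit. By \eqref{samestart}, the distance at time $sN$ has upper limit at most $D_0(s-2s')$. Let $s'\to0$.
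\end{proof}

If $k_0=2$, we let $\Bc'$ be a small open ball around $z_0$. Apply Lemma \ref{track} to $|m-z_0|$. From $\Bc'$, the chain has $|m_t-z_0|=O(\eta)$ w.h.p.\ after $n\log^2n$ steps, and so does a sample from $\pi$. By Lemma \ref{merge},
\begin{equation}\label{ordertwo}
\sup_{x:\,m(x)\in\Bc'}\tv{P^{n\log^6n}(x,\cdot)-\pi}\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(3)]
Let $k=\max_jk_j$ and $N=n^{2-2/k}$. Write $\Bc_j,\Bc_j'$ for the neighborhoods of $z_j$, with $\delta$ small. We describe the motion above $z_0$. The motion below it is symmetric.

Let $j\ge1$. By (c), the chain leaves $\Bc_j$ at a point $z_j-\delta r+O(\delta^2)$. This point is strictly between $z_{j-1}$ and $\gamma(-\delta/2)$ in the order. By \eqref{bgamma}, $b(\gamma(-\delta/2))\ll0$. So the order interval with these two endpoints is invariant under $\lambda$ and under the flow. Its only fixed point is $z_{j-1}$. Hence the orbit of the exit point converges to $z_{j-1}$ from above. In the same way, the orbit of $\sigma(\max S)$ converges to $z_l$ from above.

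Now consider a nonconstant orbit converging to $z_j$ from above, with $j\ge1$. By \eqref{ell}, eventually $u\ge\kappa|m-z_j|>0$. Lemma \ref{normal} then gives $|\dot u|\le Cu^2$, so $u\ge\kappa/s$ for large $s$. Since $f_4\le Ce^{-\kappa s}$, the orbit enters the open set $\{0<u<\delta/2,\ f_3<0\}$. By Lemma \ref{track}, a chain whose initial magnetization converges to a point of this orbit is settled at $z_j$ after $O(n)$ steps, with $Y^n\to+\infty$.

By Lemma \ref{diffusion}(3), the time it then spends in $\Bc_j$, divided by $N$, converges to $\mathcal T_j$ if $k_j=k$, and to $0$ otherwise. By compactness this holds uniformly in the previous exit point, so the successive limits are independent. Let $\mathcal T^+$ and $\mathcal T^-$ be the sums of the $\mathcal T_j$ with $k_j=k$ over $j>0$ and over $j<0$. Put
\[
D_1(s)=\max\{\PR(\mathcal T^+>s),\PR(\mathcal T^->s)\}.
\]
If $k$ is even, both sums are empty and $D_1=0$.

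Each $\mathcal T_j$ is the sum of the passage time from $R$ to $-R$ and an independent remainder that tends to $0$ in probability as $R\to\infty$. That passage time has no atoms and charges every interval of $(0,\infty)$, by Girsanov's theorem. So the same is true of $\mathcal T_j$. For odd $k$, the function $D=D_1$ is thus continuous and decreases strictly from $1$ to $0$.

Take any sequence of starts. Passing to a subsequence, we may assume that $m(x)$ converges. The limiting orbit tends to some $z_j$, so the chain enters $\Bc'_j$ in $O(n)$ steps. If $j\ne0$, then by (b) and Lemma \ref{diffusion}(3) its rescaled exit time from $\Bc_j$ is asymptotically dominated by a full passage time. It then crosses the remaining boxes as described above. So the hitting time $\tau$ of $\Bc'_0$ satisfies
\[
\limsup_{n\to\infty}\ \sup_x\PR_x(\tau>sN)\le D_1(s).
\]
By the strong Markov property, for $0<s'<s$,
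\begin{equation}\label{split}
\limsup_{n\to\infty}d(sN)\le D_1(s')+\limsup_{n\to\infty}\ \sup_{x:\,m(x)\in\Bc_0'}\tv{P^{(s-s')N}(x,\cdot)-\pi}.
\end{equation}

If $k$ is even, then $k=k_0$. Letting $s'\to0$ in \eqref{split} and using Proposition \ref{even} gives $d(sN)\to D_0(s)=D(s)$.

If $k$ is odd, then $k_0<k$. The last term of \eqref{split} vanishes by Proposition \ref{even} or \eqref{ordertwo}, and letting $s'\to s$ gives the upper bound $D(s)$. For the lower bound, suppose $l\ge1$ and start with all weights equal to $\max S$. The chain crosses $\Bc_l,\dots,\Bc_1$ in turn, and the total time divided by $N$ converges to $\mathcal T^+$. Until then its magnetization is bounded away from $z_0$, where $\pi$ concentrates. So $d(sN)\ge\PR(\mathcal T^+>s)-o(1)$. Starting from $\min S$ gives the same bound with $\mathcal T^-$. The last assertion of the theorem is the next proposition.
\end{proof}

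For even orders, the following construction goes back to Ellis and Newman \cite{EN}.

\begin{proposition}
For every $k\ge3$ there is a critical model of order $k$ that uses only the edge count and has $|S|=\lceil k/2\rceil$.
\end{proposition}

\begin{proof}
Let $q=\lceil k/2\rceil$. There is a $q$-valued random variable $\Xi$ whose moments agree with the standard normal ones up to order $k-1$, but not at order $k$. Its law is the quadrature rule on the zeros of the Hermite polynomial $\mathrm{He}_q$ if $k=2q$, and on the zeros of $\mathrm{He}_q+\mathrm{He}_{q-1}$ if $k=2q-1$. Indeed, these zeros are real and simple \cite[Section 3.3]{Sz}. Division by the node polynomial shows that the rule is exact precisely up to degree $k-1$. Exactness for the squares of the Lagrange polynomials makes the weights positive.

It follows that
\[
g(h)=\ER\bigl((\Xi-h)e^{h\Xi}\bigr)\big/\ER e^{h\Xi}
\]
has a zero of multiplicity exactly $k-1$ at $0$. The numerator is a sum of $q$ exponentials with affine coefficients, so by Rolle's theorem it has at most $2q-1$ real zeros with multiplicity. Thus $g$ has no other zero if $k$ is even, and at most one other, simple, zero if $k$ is odd.

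Let $\xi=\min\Xi$ and $L=\max\Xi-\xi$. Let $\nu$ be the law of $(\Xi-\xi)/L$ tilted by $e^{L\xi y}$, and give the edge count the parameter $L^2$. Then $b(m)=g(\xi+Lm)/L$. So $\varphi$ has one local maximizer, and the largest order is $k$.
\end{proof}

We return to the model of \cite{DEY}. There all coordinates of $m$ equal the fraction $c$ of vertices with weight $1$, and
\[
\varphi(c)=\frac{\alpha_1}2c^2+\frac{\alpha_2}6c^3-c\log\frac cp-(1-c)\log\frac{1-c}{1-p}.
\]

\begin{corollary}
Consider a critical binary edge-triangle model, and let $c$ be its degenerate fixed point. If $c$ is the only fixed point (the critical curve), then $\tmix(\varepsilon)\sim D^{-1}(\varepsilon)n^{3/2}$, with
\[
k=4,\qquad a=\frac{1-3c+3c^2}{3c(1-c)} .
\]
Otherwise (the two bounding surfaces), $\tmix(\varepsilon)\sim D^{-1}(\varepsilon)n^{4/3}$, where $D$ is the tail of a single passage time with
\[
k=3,\qquad |a|=\frac{(c(1-c))^{3/2}}2\left|\alpha_2+\frac{1-2c}{c^2(1-c)^2}\right| .
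\]
\end{corollary}

\begin{proof}
Since $\varphi''''(c)=-2c^{-3}-2(1-c)^{-3}<0$, the function $\varphi'$ has at most three zeros with multiplicity. In the critical phase it therefore has one triple zero, or one double and one simple zero. The unit vector $r$ moves $c$ by $\sqrt{c(1-c)}$. Hence $a=-\varphi^{(k)}(c)(c(1-c))^{k/2}/(k-1)!$, and Theorem \ref{main}(3) applies.
\end{proof}

This confirms the exponent $3/2$ predicted in the introduction of \cite{DEY}, which appears as $2/3$ in the abstract of that paper.

\section{Generalizations and future work}\label{general}

Section \ref{critical} used positivity of the parameters only for the simplicity of the top eigenvalue and for the ordering of fixed points and orbits. These are automatic when the magnetization is a scalar. Indeed, take binary weights and $H=nF(c)$ for any real polynomial $F$. Then \eqref{field} holds. The function $\varphi'$ has the sign of $b$ and has finitely many zeros, since it is analytic and diverges at both endpoints. If $z_0$ is the only local maximizer, then $b\ge0$ to its left and $b\le0$ to its right. So every nonconstant orbit moves monotonically to the next fixed point in the direction of $z_0$, and the limit in Theorem \ref{main}(3) holds with the same proof.

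This covers the $p$-spin Curie--Weiss model with $p\ge3$. In terms of the mean spin $x\in[-1,1]$, its free energy satisfies $(1-x^2)\varphi''(x)=C\,x^{p-2}(1-x^2)-1$ for a constant $C>0$. A multiple zero of this function must be a global maximum of $x^{p-2}(1-x^2)$ on $[-1,1]$. In that case $\varphi$ is strictly concave and has only one stationary point. On the boundary curve of \cite{SMZ} there is one local maximizer together with a stationary inflection point, so $k=3$. The mixing time there is therefore asymptotic to $D^{-1}(\varepsilon)n^{4/3}$, which answers their question. Their update rule differs from ours by $O(1/n)$. By Lemma \ref{entropy}, this has no effect over $o(n^2)$ steps.

Three questions remain. In the borderline case excluded from \eqref{profile}, we have proved cutoff with window $n$ but have not identified the profile. At low temperature we have found only the exponential rate, whereas finer asymptotics are known for particular models with finitely many spin values \cite{KL}. Finally, with negative parameters and a vector magnetization, the Hessian of $\varphi$ can degenerate in several directions at once, and we do not know which polynomial orders are then possible.

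\end{document}
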